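\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Semimartingale decoupling fields and the differentiated Backward Stochastic PDE for prudent utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study utility maximization on the real line with a bounded endowment, in an incomplete market with a continuous filtration, under the standard conditions of duality theory. If the marginal utility is convex, we prove that the marginal value $V'(\cdot,x)$ is a semimartingale for every $x$ and solves the differentiated Backward Stochastic PDE, with $V'''$ understood as a measure. For $U\in C^3$ with $U'''\ge0$ this gives the connection of Mania and Tevzadze between that equation and a Forward-Backward SDE, with no hypothesis on the value function and no bound on risk aversion. An example shows that without convexity $V'(\cdot,x)$ may be a semimartingale for no $x$, even if $U$ is analytic with nearly constant risk aversion.
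\end{abstract}

\section{Introduction}

Let discounted asset prices be given by a continuous $R^d$-valued semimartingale $S$ on a probability space $(\Omega,\mathcal F,P)$ with a filtration $F=(F_t,t\in[0,T])$, $T<\infty$. The filtration satisfies the usual conditions and $F_0$ is trivial. We also assume that $F$ is continuous, i.e.\ all local martingales are continuous.

The utility function $U:R\to R$ is continuously differentiable, increasing and strictly concave, with $U'(\infty)=0$, $U'(-\infty)=\infty$ and
\begin{equation}\label{ae}
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\qquad \liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1 .
\end{equation}
Put $\wt U(y)=\sup_x(U(x)-xy)$. Let $\mathcal M^a_U$ (resp.\ $\mathcal M^e_U$) consist of the absolutely continuous (resp.\ equivalent) local martingale measures $Q$ for $S$ with $E\wt U(dQ/dP)<\infty$. We always suppose that
\begin{equation}\label{mm}
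\mathcal M^e_U\ne\emptyset .
\end{equation}
Then $S=M+\int d\la M\ra\lambda$, where $M$ is a continuous local martingale. We write $K=\operatorname{tr}\la M\ra$, $d\la M\ra=\Sigma\,dK$, and
$$p\cdot q=p^T\Sigma_tq,\qquad |p|^2=p\cdot p,\qquad p,q\in R^d .$$
Vectors are identified modulo $\ker\Sigma_t$. In this notation $\int_0^T|\lambda|^2dK<\infty$ a.s.

The endowment $H$ is a bounded $F_T$-measurable random variable. The dynamic value function is
\begin{equation}\label{val}
V(t,x)=\esssup_{\theta\in\Pi_x}E\Big(U\Big(x+\int_t^T\theta\,dS+H\Big)\Big|F_t\Big).
\end{equation}
Here $\theta\in\Pi_x$ means that $\int\theta\,dS$ is a supermartingale under every $Q\in\mathcal M^a_U$ and that $U(x+\int_0^T\theta\,dS+H)$ is integrable.

Two systems of equations are attached to this problem. Primes will denote derivatives in $x$. Differentiating the Bellman equation of \cite{MT10} formally, one obtains for $G=V'$ the Backward Stochastic PDE (BSPDE)
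\begin{equation}\label{pde}
\begin{split}
G(t,x)={}&G(0,x)+\frac12\int_0^t\Big(\frac{|\psi+\lambda G|^2}{G'}\Big)'(r,x)\,dK_r\\
&+\int_0^t\psi(r,x)\,dM_r+L(t,x),\qquad G(T,x)=U'(x+H),
\end{split}
\end{equation}
where $L(\cdot,x)$ is a local martingale orthogonal to $M$. The wealth started from $x$ at time $s$ should then solve
\begin{equation}\label{sde}
X_t=x+\int_s^t\pi(r,X_r)\,dS_r,\qquad \pi=-\frac{\psi+\lambda G}{G'} .
\end{equation}
The second system is the Forward-Backward SDE (FBSDE) of \cite{Ho} and \cite{ST}. It requires $U\in C^3$ and $U''<0$. With the derivatives of $U$ taken at $X+Y$, it reads
\begin{equation}\label{fb}
\begin{split}
Y_t={}&Y_s+\int_s^t\Big[\Big(\frac{U'}{U''}-\frac{U'''(U')^2}{2(U'')^3}\Big)|\lambda|^2+Z\cdot\lambda\Big]dK\\
&-\frac12\int_s^t\frac{U'''}{U''}\,d\la N\ra+\int_s^tZ\,dM+N_t,\qquad Y_T=H,
\end{split}
\end{equation}
\begin{equation}\label{fbx}
X_t=x-\int_s^t\Big(\lambda\frac{U'}{U''}+Z\Big)dS,
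\end{equation}
where $N$ is a local martingale orthogonal to $M$.

Mania and Tevzadze \cite[Theorem 1]{MT18} connected the two systems through the field $u=-\wt U'(V')-x$. Their theorem is conditional in both directions. To pass from the BSPDE to the FBSDE they assume that $V'$ is a regular family of semimartingales and that (\ref{sde}) has a solution. In particular $V$ is assumed to be of class $C^3$, and $V'(\cdot,x)$ to be a semimartingale for each $x$. For the converse they assume the same regularity of the decoupling field, and also that $U'(X+Y)$ is a true martingale.

The semimartingale property of $V'$ is a real restriction. The process $V(\cdot,x)$ is a supermartingale, but the drift of its derivative has no sign and contains $V'''$. Apart from exponential utility and Markovian models, the only conditions on the data known to us that ensure this property are those of \cite{MT16}, which concern complete markets. Second derivatives of the value function were obtained in \cite{KS} under two-sided bounds on risk aversion. Fromm and Imkeller \cite{FI} solved (\ref{fb})--(\ref{fbx}) by decoupling fields in a Markovian model, for $U''=-e^{-\kappa}$ with $\kappa'$ bounded between positive constants and $\kappa''$ bounded and nonnegative. El Karoui and Mrad \cite{EM} represented marginal utility through the optimal primal and dual flows, assuming smooth local characteristics. Viscosity solutions of stochastic Bellman equations (see \cite{Q}) avoid derivatives of $V$, and so do not address (\ref{pde}).

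Our main goal is to replace all the hypotheses on $V'$ by one sign condition on $U$. The function $U$ is called \emph{prudent} \cite{Ki} if $U'$ is convex. Utilities with nonincreasing absolute risk aversion are prudent, and so are those of \cite{FI}. We show in Theorem 2 that, for prudent $U$, the process $V'(\cdot,x)$ is a semimartingale for \emph{every} $x$ and solves (\ref{pde}), and that the optimal wealth is the unique strong solution of (\ref{sde}). The third derivative $V'''$ is in general a measure; we do not claim that $V\in C^3$.

The second goal, treated first, is an equivalence of the two systems in which the decoupling field is not assumed to be a semimartingale and no true martingale property is required. Theorem 1 gives it for fields whose slope in $x$ has locally bounded variation and is locally bounded away from zero. As in \cite{EM}, the field is recovered from its flows. We do not differentiate or invert these flows, but interpolate linearly between finitely many trajectories.

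\section{Equivalence of BSPDE (\ref{pde})--(\ref{sde}) and FBSDE (\ref{fb})--(\ref{fbx})}

{\bf Definition 1.} A positive adapted field $G(t,x)$, RCLL in $t$ and absolutely continuous in $x$, belongs to the class $\mathcal D$ if $m=-G'$ has a positive version, right-continuous in $x$, such that for every $R$
$$\sup_{t\le T}\Big(\sup_{|x|\le R}\big(m+1/m\big)(t,x)+\Var_{[-R,R]}m(t,\cdot)\Big)<\infty\quad a.s.$$
We call $G$ convex if a.s.\ all the functions $G(t,\cdot)$ are convex.

The class $\mathcal D$ contains every positive adapted field for which $G,G',G''$ are jointly continuous and $G'<0$. For $G\in\mathcal D$ the derivative $G''(t,dx)$ is a Radon measure.

\medskip
{\bf Definition 2.} A triple $(G,\psi,L)$ with $G\in\mathcal D$ and $G(T,x)=U'(x+H)$ is a solution of (\ref{pde}) if the following three conditions hold.

(i) The field $\pi=(\psi+\lambda G)/m$ is predictable and absolutely continuous in $x$, and $\int_0^T\int_{-R}^R(|\pi|^2+|\pi'|^2)\,dx\,dK<\infty$ a.s.\ for every $R$.

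(ii) For almost every $x$,
\begin{equation}\label{dec}
G(t,x)=G(0,x)+B(t,x)+\int_0^t\psi(r,x)\,dM_r+L(t,x).
\end{equation}
Here $B(\cdot,x)$ is adapted, continuous and of finite variation, and $L(\cdot,x)$ is a local martingale orthogonal to $M$. Both vanish at $0$ and are jointly measurable, and $\Var_{[0,T]}B(\cdot,x)+\la L(\cdot,x)\ra_T$ is a.s.\ locally integrable in $x$.

(iii) As measures on $[0,T]\times R$,
\begin{equation}\label{drift}
B(dt,x)\,dx=-\tfrac12(m|\pi|^2)'(t,dx)\,dK_t=\Big[\tfrac12|\pi|^2G''(t,dx)-m\,\pi\cdot\pi'\,dx\Big]dK_t .
\end{equation}

When $G''$ is a function, (ii) and (iii) say that (\ref{pde}) holds as written for almost every $x$. Let $\phi_\ve$ be a standard mollifier supported in $[-\ve,\ve]$. By the line integral $\int L(dr,X_r)$ we mean the limit of $\int_R\big(\int\phi_\ve(z-X_r)L(dr,z)\big)dz$ as $\ve\to0$, uniformly in time in probability (u.c.p.).

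\medskip
{\bf Definition 3.} A process $X=x+\int_s^\cdot\theta\,dS$ is a \emph{characteristic} of $G$ from $(s,x)$ if $\rho_t=G(t,X_t)$ satisfies
\begin{equation}\label{char}
d\rho=-\lambda\rho\,dM+d\Lambda\quad\text{on }[s,T],
\end{equation}
where $\Lambda$ is a local martingale orthogonal to $M$. A field $u$ with $u(T,x)=H$ is a \emph{decoupling field} if for every $(s,x)$ the system (\ref{fb})--(\ref{fbx}) has a solution with $Y_t=u(t,X_t)$ on $[s,T]$.

\medskip
{\bf Theorem 1.} {\it Let $G\in\mathcal D$ and $G(T,x)=U'(x+H)$.

a) If $(G,\psi,L)$ is a solution of (\ref{pde}), then for every $(s,x)$ equation (\ref{sde}) has a unique strong solution $X$ on $[s,T]$. It is the only characteristic of $G$ from $(s,x)$, and $d\Lambda_t=L(dt,X_t)$.

b) If $G$ has a characteristic from every $(s,x)$, then there are $\psi$ and $L$ such that $(G,\psi,L)$ is a solution of (\ref{pde}).

c) If in b) the field $G$ is convex, then $\psi,B,L$ can be chosen so that (\ref{dec}) is a semimartingale decomposition for every $x\in R$. The map $x\mapsto B(\cdot,x)$ is then u.c.p.\ continuous, so (\ref{drift}) determines $B(\cdot,x)$ for every $x$.

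d) Let $U\in C^3$ and $U''<0$. Then $u=-\wt U'(G)-x$ is a decoupling field if and only if $G$ is the first component of a solution of (\ref{pde}). The corresponding solution of the FBSDE consists of the process $X$ from a) and, with $\rho_t=G(t,X_t)$,
\begin{equation}\label{yzn}
\begin{gathered}
Y_t=-\wt U'(\rho_t)-X_t,\qquad Z_t=\lambda_t\rho_t\wt U''(\rho_t)-\pi(t,X_t),\\
N_t=-\int_s^t\wt U''(\rho_r)\,L(dr,X_r).
\end{gathered}
\end{equation}}

{\it Proof.} We first reduce a)--c) to the case $\lambda=0$. These assertions are local, and their proofs do not use the terminal condition. We may therefore stop $S$ and $G$ so that $\int|\lambda|^2dK$ is bounded. Let $\mathcal E$ be the stochastic exponential of $-\int\lambda\,dM$. Replace $P$ by $\mathcal E_T\cdot P$, $M$ by $S$, and $(G,B,L)$ by $(G/\mathcal E,\int\mathcal E^{-1}dB,\int\mathcal E^{-1}dL)$, keeping $\pi$. By the product rule and Girsanov's theorem, (\ref{dec}), (\ref{drift}) and (\ref{char}) are equivalent to the same relations for the new objects with $\lambda=0$.

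Thus $S=M$ and $\psi=m\pi$, and a wealth process $X$ is a characteristic exactly when $G(t,X_t)$ is a local martingale orthogonal to $M$.

\medskip
a) We solve (\ref{sde}) by the method of Yamada and Watanabe \cite{YW}. Multiply $\pi$ by a smooth cutoff in $x$ and put $\gamma_t=\int(|\pi|^2+|\pi'|^2)(t,z)\,dz$. Stop so that $\int\gamma\,dK$ is bounded. The equation with the Lipschitz coefficient $\pi_\ve=\phi_\ve*\pi$ has a solution $X^\ve$, and
$$|\pi_\ve(t,z)-\pi_{\ve'}(t,z')|^2\le\gamma_t(|z-z'|+\ve+\ve').$$
For $\ve+\ve'\le b<1$ define $f$ by $f(0)=f'(0)=0$ and $f''(z)=((|z|+b)\log(1/b))^{-1}$. Then $f\ge0$ and $2f(z)\ge|z|-\sqrt b$. It\^o's formula for $f(X^\ve-X^{\ve'})$ gives
$$E|X^\ve_T-X^{\ve'}_T|\le\sqrt b+C/\log(1/b).$$
By Doob's inequality $X^\ve$ converges u.c.p., and the limit solves the truncated equation. The same estimate with $\ve=\ve'=0$ and $b\to0$ gives uniqueness.

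Hence (\ref{sde}) has a unique solution $X$ up to an explosion time. It is a time-changed Brownian motion, and
$$\int1_{\{|X|\le1\}}d\la X\ra\le\int_0^T\sup_{|z|\le1}|\pi|^2dK<\infty .$$
Brownian motion spends infinite time in $[-1,1]$. So $\la X\ra$ stays finite and there is no explosion.

Next we mollify the field, as in \cite{DL} and \cite{Kr}. Apply the product rule to $\phi_\ve(z-X_t)G(t,z)$ and integrate in $z$. The stochastic Fubini theorem applies after stopping, by (i) and (ii). Using (\ref{drift}) and integrating by parts, we get
\begin{align*}
d(\phi_\ve*G)(t,X_t)={}&\frac12\Big(\int\phi_\ve'(z-X_t)\,m(t,z)\,|\pi(t,z)-\pi(t,X_t)|^2dz\Big)dK_t\\
&+\Big(\int\phi_\ve(z-X_t)\,m(t,z)\,(\pi(t,z)-\pi(t,X_t))\,dz\Big)dM_t\\
&+\int\phi_\ve(z-X_t)L(dt,z)\,dz .
\end{align*}
For $|z-X_t|\le\ve$ we have $|\pi(t,z)-\pi(t,X_t)|^2\le\ve\int_{X_t-\ve}^{X_t+\ve}|\pi'|^2$. Also $\int|\phi_\ve'|\le C/\ve$. By (i) and dominated convergence, the first two terms tend to zero u.c.p. The third term therefore converges to $G(t,X_t)-G(s,x)$. A u.c.p.\ limit of continuous local martingales orthogonal to $M$ is again of this kind. Thus $X$ is a characteristic and $d\Lambda_t=L(dt,X_t)$.

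If $\bar X$ is another characteristic from $(s,x)$, then $(X_t-\bar X_t)(G(t,X_t)-G(t,\bar X_t))$ is a nonpositive local martingale starting from zero. It vanishes, so $X=\bar X$.

\medskip
b) Denote the given characteristics by $X^{s,x}$, and fix an integer $R\ge1$.

{\it Step 1. Covering the time interval.} For rational $s\in[0,T)$, let $\zeta_s$ be the first time at which one of the two processes $X^{s,\pm(R+1)}$ is at distance $1$ from its starting point ($\inf\emptyset=\infty$). We claim that a.s.\ the intervals $[0,\zeta_0)$ and $(s,\zeta_s)$ cover $[0,T]$. By compactness, finitely many of them then do so.

Let $\tau>0$ be the first uncovered point, and let $\tau=T$ if there is none. Since $F$ is continuous, the stopping time $\tau$ is predictable. Hence there are stopping times $\sigma_j\to\tau$ with rational values in $[0,T)$ and $P(\sigma_j<\tau)\to1$. Take $x=\pm(R+1)$ and $X=X^{\sigma_j,x}$. Put
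$$o_j=\sup_{\sigma_j\le t<\tau,\ |z-x|\le1}|G(t,z)-G(\sigma_j,z)|,\qquad \mu=\inf_{t\le T,\ |z-x|\le1}m(t,z)>0 .$$
The left limits of $G$ exist locally uniformly in $z$, so $o_j\to0$ in probability. As long as $t<\tau$ and $|X_t-x|\le1/2$,
$$(X_t-x)\big(G(t,X_t)-G(\sigma_j,x)\big)\le o_j-\mu(X_t-x)^2 .$$
The left side is a local martingale starting from zero at $\sigma_j$. Let $0<\eta<c$. Suppose that $o_j<\eta$, $\mu>8c$, and $|X-x|$ reaches $1/2$ before $\tau$. Then this local martingale reaches $-c$ before $\eta$, an event of probability at most $\eta/c$.

Let $j\to\infty$, then $\eta\to0$, then $c\to0$. We obtain $P(\sigma_j<\tau<\zeta_{\sigma_j})\to1$. So $\tau$ is a.s.\ covered, which proves the claim.

\smallskip
{\it Step 2. Estimates for chords.} Fix a rational $s$ and an integer $k\ge1$. From now on $\tau$ is the minimum of $T$, $\zeta_s$ and the first time from $s$ on at which one of $G$, $m$, $1/m$, $\Var m$ exceeds $k$ on $[-R-2,R+2]$. We work on $[s,\tau]$, on the event $\{\tau>s\}\in F_s$. Time integrals without limits are over $[s,\tau]$, and constants $C$ depend only on $k$ and $R$.

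Divide $[-R-1,R+1]$ into $2^n$ intervals of equal length $h_n$. From the division points start characteristics $X^0,\dots,X^{2^n}$ at time $s$. Let $\theta^i$ be their strategies and $\rho^i_t=G(t,X^i_t)$. Two neighbours form a \emph{cell} $J=[X^i,X^{i+1})$ of level $n$, for which we set
$$w_J=X^{i+1}-X^i,\quad y_J=\rho^i-\rho^{i+1},\quad m_J=\frac{y_J}{w_J},\quad p_J=\frac{\theta^{i+1}-\theta^i}{w_J}.$$
Before the first collision of neighbours we have $1/k\le m_J\le k$. Every $y$ is orthogonal to every $w$. Hence, omitting the index $J$,
\begin{equation}\label{dm}
dw=wp\,dM,\qquad dm=\frac{dy}{w}-mp\,dM+m|p|^2dK .
\end{equation}
The drift of $m_J^2$ is $d\la y_J\ra/w_J^2+3m_J^2|p_J|^2dK$. It follows that for every stopping time $\sigma\in[s,\tau]$,
\begin{equation}\label{bmo}
E\Big(\int_\sigma^\tau|p_J|^2dK\,\Big|F_\sigma\Big)\le k^4 .
\end{equation}
At first this is obtained only up to the first collision. But it shows that each $\log w_J$ stays finite, so no collision occurs on $[s,\tau]$. In particular all $X^i$ and $\rho^i$ are bounded martingales, and the cells cover $[-R,R]$ before $\tau$.

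The drift of $y_J^2/w_J$ is $d\la y_J\ra/w_J+m_J^2w_J|p_J|^2dK$, and $\sum_Jy_J^2/w_J\le C$. Therefore
\begin{equation}\label{en}
E\sum_J\int\Big(w_J|p_J|^2dK+\frac{d\la y_J\ra}{w_J}\Big)\le C .
\end{equation}
The martingale $\sum_Jw_Jy_J$ starts below $kh_n$ and dominates $\max_Jw_J^2/k$. By Doob's inequality and monotonicity in $n$,
$$\bar w_n:=\sup_t\max_Jw_J\to0\quad a.s.$$

\smallskip
{\it Step 3. Interpolation.} Let $G^n(t,\cdot)$ and $\pi^n(t,\cdot)$ interpolate linearly the values $\rho^i_t$ and $\theta^i_t$ at the points $X^i_t$, and be constant outside the cells. Put $m^n=m_J$ and $p^n=p_J$ on $J$, and $m^n=0$, $p^n=0$ outside the cells. Then
$$(G^n)''=\sum_i\kappa_i\delta_{X^i},\qquad \kappa_i=m^n(X^i-)-m^n(X^i),\qquad\sum_i|\kappa_i|\le3k .$$
Let $a_J(t,x)\in[0,1]$ be the fraction of $J$ lying to the left of $x$. We have
$$G^n=\rho^0-\sum_Jm_Jw_Ja_J,\qquad w_Ja_J=(x-X^i)^+-(x-X^{i+1})^+ .$$
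Write $\ell^x(X)$ for the local time of $X$ at $x$. Tanaka's formula \cite[Ch.~VI]{RY}, the product rule and (\ref{dm}) give, for every $x\in R$,
\begin{equation}\label{tan}
dG^n(t,x)=m^n\pi^n(t,x)\,dM_t+dL^n(t,x)+dB^n(t,x),
\end{equation}
where $L^n$ and $B^n$ vanish at time $s$ and
$$dL^n=d\rho^0-\sum_Ja_J\,dy_J,\qquad dB^n=-m^n\pi^n\cdot p^n\,dK+\frac12\sum_i\kappa_i\,d\ell^x(X^i).$$
By the occupation formula,
\begin{equation}\label{bn}
B^n(dt,x)\,dx=-\tfrac12(m^n|\pi^n|^2)'(t,dx)\,dK_t .
\end{equation}

\smallskip
{\it Step 4. Passage to the limit.} The quantity $\sum_Jw_J|p_J|^2=\int|p^n|^2dx$ increases with $n$, by Jensen's inequality. Its limit $e$ satisfies $E\int e\,dK\le C$ by (\ref{en}). For $n'>n$ the difference $\pi^{n'}-\pi^n$ vanishes at the nodes of level $n$. Hence
\begin{equation}\label{pi}
\sup_x|\pi^n|^2\le2|\theta^0|^2+Ce,\qquad\sup_x|\pi^{n'}-\pi^n|^2\le\bar w_ne .
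\end{equation}
So $dK\,dP$-a.e.\ the functions $\pi^n$ converge uniformly in $x$. Their limit $\pi$ is predictable and absolutely continuous, with $\int|\pi'|^2dx\le e$ and $\pi(t,X^i_t)=\theta^i_t$.

For bounded predictable $c_J$, the Kunita--Watanabe and Cauchy--Schwarz inequalities give
\begin{equation}\label{kw}
d\Big\la\sum_J\int c_J\,dy_J\Big\ra\le\Big(\sum_Jc_J^2w_J\Big)\sum_J\frac{d\la y_J\ra}{w_J}.
\end{equation}
With (\ref{en}) this yields $E\la L^n(\cdot,x)\ra_\tau\le C$. The difference $L^{n'}(\cdot,x)-L^n(\cdot,x)$ is a sum of the same form over the cells of level $n'$. Its coefficients satisfy $|c_J|\le1$ and vanish outside the cell of level $n$ containing $x$, so $\sum c_J^2w_J\le\bar w_n$. Thus, for every $x$, $L^n(\cdot,x)$ converges u.c.p.\ to a martingale $L(\cdot,x)$ orthogonal to $M$, with $E\la L(\cdot,x)\ra_\tau\le C$. By monotonicity, we also have $|G^n-G|\le k\bar w_n$ on $[s,\tau]\times[-R,R]$.

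Call a point $x\in(-R,R)$ \emph{good} if
$$E\int1_{\{m(t,\cdot)\text{ jumps at }x\}}|\pi(t,x)|^2dK_t=0 .$$
Each $m(t,\cdot)$ has countably many jumps, so almost every $x$ is good. For good $x$, dominated convergence gives $m^n\pi^n(\cdot,x)\to m\pi(\cdot,x)$ in $L^2(dK\,dP)$. By (\ref{tan}), $B^n(\cdot,x)$ then converges u.c.p.\ to a continuous process $B(\cdot,x)$, the increments of $G(\cdot,x)$ on $[s,\tau]$ obey (\ref{dec}), and
\begin{equation}\label{fat}
E\Var B(\cdot,x)\le\liminf_nE\Var B^n(\cdot,x).
\end{equation}
By the occupation formula and (\ref{pi}),
$$\int_RE\Var B^n(\cdot,x)\,dx\le CE\int\big(\sup_x|\pi^n|^2+e\big)dK\le C .$$
Fatou's lemma now gives the integrability required in (ii). Jointly measurable versions of the limits exist by \cite{SY}. The variables $B^n(t,x)$ are bounded in $L^2(P)$ uniformly in $n$ and $x$, again by (\ref{tan}). We may therefore test (\ref{bn}) with $1_{[s,t]}g(x)$, $g\in C_c^\infty(-R,R)$, and let $n\to\infty$. This proves (\ref{drift}).

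By Step 1 and Definition 1, a.s.\ finitely many of the countably many intervals $(s,\tau]$ cover $(0,T]$. The decompositions agree on overlaps, and for different $R$, by uniqueness of the semimartingale and Kunita--Watanabe decompositions. They therefore combine into a solution of (\ref{pde}).

\medskip
c) We keep the setting of Steps 2--4. The main point is to bound
$$\beta_n=\sup_{x\in R}E\int|\pi^n(t,x)|\,|p^n(t,x)|\,dK_t$$
uniformly in $n$. Each $\beta_n$ is finite, by (\ref{bmo}) and (\ref{pi}).

By convexity $\kappa_i\ge0$ for $i\ge1$. Also $|\kappa_0|\le k$ and $E\ell^x_\tau(X^i)\le C$. Taking expectations in (\ref{tan}), we find that for all $x\in R$
\begin{equation}\label{lt}
E\sum_{i\ge1}\int\kappa_i\,d\ell^x(X^i)+E\Var B^n(\cdot,x)\le C(1+\beta_n).
\end{equation}

{\it Step 5. An entropy estimate.} Let $n$ be so large that $h=h_{n+1}<1$. A cell $I$ of level $n$ is split by a node $X^I$, with strategy $\theta^I$, into a left cell $J_1$ and a right cell $J_2$ of level $n+1$. Below, $J$ runs over the cells of level $n+1$ and $I$ is the cell of level $n$ containing $J$. Put
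$$\kappa_I=m_{J_1}-m_{J_2}\ge0,\qquad q_J=|p_J-p_I|,$$
$$\Delta_I=y_{J_1}w_{J_2}-y_{J_2}w_{J_1}=w_{J_1}w_{J_2}\kappa_I .$$
Both $\Delta_I$ and $w_Jy_I$ are bounded nonnegative martingales, and $\sum_I\Delta_I\le kh^2$ at time $s$. Their ratio is
$$\delta_J:=\frac{\Delta_I}{w_Jy_I}=\pm\Big(\frac{m_J}{m_I}-1\Big)\le k\kappa_I\le k^2,$$
with the plus sign for $J_1$ and the minus sign for $J_2$. By (\ref{dm}), the integrand of $\delta_J$ with respect to $M$ is $\pm(m_J/m_I)(p_I-p_J)$. Hence $d\la\delta_J\ra\ge k^{-4}q_J^2\,dK$.

Take $\Phi(\delta)=(\delta+h)\log(1+\delta/h)$. Then $\Phi''(\delta)=1/(\delta+h)$, and $0\le\Phi(\delta)\le Cn\delta$ on $[0,k^2]$. Since $\delta_J$ is a ratio of martingales, the process $w_Jy_I\Phi(\delta_J)$ has drift $\frac12w_Jy_I\Phi''(\delta_J)\,d\la\delta_J\ra$. This process lies between $0$ and $Cn\Delta_I$, and $y_I\ge w_I/k$. Therefore
\begin{equation}\label{ent}
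E\sum_J\int\frac{w_Jw_I\,q_J^2}{\delta_J+h}\,dK\le Cnh^2 .
\end{equation}

This estimate is weak for cells that have become very short, so we bound their probability. By (\ref{dm}), (\ref{bmo}) and Doob's inequality, for every stopping time $\sigma\in[s,\tau]$,
$$E\Big(\sup_{\sigma\le t\le\tau}\Big|\log\frac{w_J(t)}{w_J(\sigma)}\Big|\ \Big|F_\sigma\Big)\le\frac\alpha2,\qquad\alpha=4k^2+k^4 .$$
Thus, after any stopping time, $w_J$ falls by the factor $e^{-\alpha}$ with conditional probability at most $1/2$. Iterating, we get $P(\inf_tw_J<zh)\le2z^{4\eta}$ for $0<z<1$, where $4\eta=(\log2)/\alpha<1$.

Set $v=h^{2-\eta}$. We use (\ref{ent}) where $w_J\ge v$. Where $w_J<v$, we use (\ref{bmo}) for $J$ and $I$ at the first time $w_J$ falls below $v$. This gives
\begin{gather}
E\sum_J\int1_{\{w_J\ge v\}}\frac{w_Iq_J^2}{\delta_J+h}\,dK\le Cnh^\eta,\label{long}\\
E\int1_{\{w_J<v\}}q_J^2\,dK\le C(v/h)^{4\eta}\le Ch^{3\eta}.\label{short}
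\end{gather}
There are at most $C/h$ cells. Together, (\ref{long}) and (\ref{short}) imply
\begin{equation}\label{rate}
E\sum_J\int w_Jq_J^2\,dK\le Cnh^\eta .
\end{equation}

{\it Step 6. A recursion for $\beta_n$.} For $x\in J$ we have $|\pi^{n+1}-\pi^n|\le w_Jq_J$ and $|\pi^{n+1}|\le|\theta^I|+w_J|p_J|$. Hence
\begin{equation}\label{inc}
|\pi^{n+1}||p^{n+1}|-|\pi^n||p^n|\le|\theta^I|q_J+w_J(|p_J|+|p_I|)q_J .
\end{equation}
Fix $x$, multiply by $1_{\{x\in J\}}$, sum over $J$ and integrate with respect to $dK\,dP$. The last term of (\ref{inc}) contributes at most $C(nh^\eta)^{1/2}$, by (\ref{en}) and (\ref{rate}). We split the term $|\theta^I|q_J$ according to the length of $J$.

If $x\in J$ and $w_J<v$, then $|X^I-x|\le v$. The occupation formula gives $E\int1_{\{|X^I-x|\le v\}}|\theta^I|^2dK\le Cv$. Apply the Cauchy--Schwarz inequality and (\ref{short}) to each cell. The short cells contribute at most
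$$Ch^{-1}v^{1/2}h^{3\eta/2}=Ch^\eta .$$

If $x\in J$ and $w_J\ge v$, then $w_I\ge v\vee|X^I-x|$ and $|X^I-x|\le2R+4$. By the occupation formula and (\ref{lt}) at level $n+1$,
\begin{align*}
&E\sum_J\int1_{\{x\in J,\ w_J\ge v\}}\frac{\delta_J+h}{w_I}\,|\theta^I|^2dK\\
&\qquad\le\int_{|z-x|\le2R+4}\frac{dz}{v\vee|z-x|}\ E\sum_I\int(k\kappa_I+h)\,d\ell^z(X^I)\le Cn(1+\beta_{n+1}).
\end{align*}
By the Cauchy--Schwarz inequality and (\ref{long}), the long cells contribute at most $Cnh^{\eta/2}(1+\beta_{n+1})^{1/2}$.

All these bounds are uniform in $x$. Consequently
$$\beta_{n+1}\le\beta_n+Cn2^{-\eta n/2}(1+\beta_{n+1}).$$
The coefficients are summable, so $\sup_n\beta_n<\infty$.

\smallskip
{\it Step 7. Every point is good.} Integrate the local time bound in (\ref{lt}) against a continuous function $g\ge0$ with support in $(-R,R)$. We obtain
$$E\int\Big(\int g|\pi|^2(G^n)''(t,dx)\Big)dK_t\le C\int g\,dx .$$
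On $(-R,R)$ the positive measures $(G^n)''$ converge vaguely to $G''$, and $\pi$ is continuous in $x$. By Fatou's lemma the same bound holds for $G''$. Letting $g$ decrease to the indicator of a point, we see that every $x\in(-R,R)$ is good. By (\ref{fat}) and (\ref{lt}), $E\Var B(\cdot,x)\le C$ for every such $x$.

Since $x$ is good, $m\pi(\cdot,x')\to m\pi(\cdot,x)$ in $L^2(dK\,dP)$ as $x'\to x$. Inequality (\ref{kw}) with $c_J=a_J(\cdot,x)-a_J(\cdot,x')$ gives $E\la L(\cdot,x)-L(\cdot,x')\ra_\tau\le C|x-x'|$. Hence $B(\cdot,x)$ is u.c.p.\ continuous in $x$. We conclude by combining the intervals as in Step 4.

\medskip
d) We return to general $\lambda$ and use the change of variables of \cite{Ho} and \cite{MT18}. If $(X,Y,Z,N)$ solves the FBSDE, It\^o's formula shows that $\rho=U'(X+Y)$ satisfies (\ref{char}) with $d\Lambda=U''(X+Y)\,dN$.

Conversely, let $\rho>0$ satisfy (\ref{char}), with $dX=\theta\,dS$ and $\rho_T=U'(X_T+H)$. Apply It\^o's formula to $Y=-\wt U'(\rho)-X$, using $\wt U''(\rho)=-1/U''$ and $\wt U'''(\rho)=U'''/(U'')^3$. This gives (\ref{fb})--(\ref{fbx}) with $Z=\lambda\rho\wt U''(\rho)-\theta$ and $dN=-\wt U''(\rho)\,d\Lambda$.

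Thus $u$ is a decoupling field exactly when $G$ has a characteristic from every $(s,x)$. It remains to apply a) and b). \qed

\medskip
{\bf Remark 1.} A solution $G$ need not equal $V'$. Let $S$ be a Brownian motion, $U(x)=-e^{-x}$ and $H=0$. Let $b_t$ be the process $1+\int_0^t(T-r)^{-1/2}dS_r$ stopped when it hits zero, so that $b_T=0$. Then $u(t,x)=b_t$ is a decoupling field, with $X_t=x-b_t+b_s$, and $U'(X+Y)$ is bounded and constant in time. However, $G(0,x)=e^{-x-1}$ while $V'(0,x)=e^{-x}$. So the identification of $G$ with $V'$ in \cite[Theorem 1b)]{MT18} needs more than the martingale property of $U'(X+Y)$. Sufficient conditions are given in Theorem 2b).

\section{Solvability of BSPDE (\ref{pde})--(\ref{sde}) for prudent utility functions}

We now show that Theorem 1c) applies to $V'$. The auxiliary fact needed is that $V'$ inherits convexity from $U'$. Inheritance results of this kind are familiar in discrete time \cite{CK}, and the role of monotone optimal policies in them was noted in \cite{RW}.

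\medskip
{\bf Theorem 2.} {\it Let the filtration be continuous, let $H$ be bounded, and let (\ref{ae}) and (\ref{mm}) hold. Assume that $U'$ is convex.

a) The derivative $V'$ has a version which is a convex field of class $\mathcal D$. For every $x\in R$ the process $V'(\cdot,x)$ is a continuous semimartingale. There are $\psi$ and $L$ such that $(V',\psi,L)$ solves (\ref{pde}) in the sense of Definition 2, with (\ref{dec}) valid for every $x$. The optimal wealth from any $(s,x)$ is the unique strong solution of (\ref{sde}).

b) The field $V'$ is the only solution $G$ with the following property. For every $(s,x)$, the solution $X$ of (\ref{sde}) is a supermartingale under each $Q\in\mathcal M^a_U$, and $G(t,X_t)$ and $X_tG(t,X_t)$ are martingales on $[s,T]$.}

\medskip
{\it Proof. Step 1. Optimal pairs.} Call $(X,\rho)$ an \emph{optimal pair} from $(s,x)$ if
\begin{itemize}
\item $X=x+\int_s^\cdot\theta\,dS$ is a supermartingale under each $Q\in\mathcal M^a_U$;
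\item $\rho_T=U'(X_T+H)$;
\item on $[s,T]$, $\rho$ and $\rho X$ are martingales and $\rho S$ is a local martingale.
\end{itemize}
The last condition implies (\ref{char}).

We use the following result of Owen and \v Zitkovi\'c \cite[Theorem 1.8 and its proof]{OZ}. Under (\ref{ae}) and (\ref{mm}), for every $x$ there is a wealth process $X$ starting from $x$ which is a supermartingale under all of $\mathcal M^a_U$, such that $U'(X_T+H)$ is a positive multiple of the density of some $\hat Q\in\mathcal M^e_U$ and $X$ is a $\hat Q$-martingale.

Apply this to the price process $S_t-S_{t\wedge s}$, whose set $\mathcal M^a_U$ contains that of $S$. We get optimal pairs $(X^{s,x},\rho^{s,x})$ such that
\begin{equation}\label{sup}
\rho^{s,x}X^{s,x'}\text{ is a supermartingale on }[s,T]\text{ for all }x,x'.
\end{equation}

Fix $Q^0\in\mathcal M^e_U$, with density process $D$. For any optimal pair,
$$U(0)\le\wt U(\rho_T)=U(X_T+H)-\rho_T(X_T+H)\le\wt U(D_T)+(D_T-\rho_T)(X_T+H).$$
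So $\wt U(\rho_T)$ and $U(X_T+H)$ are integrable. By (\ref{ae}), $\wt U(y\rho_T)$ is then integrable for all $y>0$ (see \cite[Assumption 1.2]{OZ}). For $t\ge s$ and $A=\{1/j\le D_t/\rho_t\le j\}$, it follows that $1_AD_t\rho_T/\rho_t+1_{A^c}D_T$ is the density of a measure in $\mathcal M^e_U$. Letting $j\to\infty$, we obtain
\begin{equation}\label{bud}
E\Big(\rho_T\int_t^T\theta\,dS\,\Big|F_t\Big)\le0\qquad\text{for all }\theta\in\textstyle\bigcup_z\Pi_z,
\end{equation}
where the variable under the expectation is conditionally integrable.

For two optimal pairs started no later than $t$, (\ref{bud}) gives
\begin{equation}\label{mon}
(\rho_t-\bar\rho_t)(X_t-\bar X_t)\le E\big((\rho_T-\bar\rho_T)(X_T-\bar X_T)\big|F_t\big)\le0 .
\end{equation}
Since $U'$ is strictly decreasing, the optimal pair from $(s,x)$ is unique. By concavity of $U$ and (\ref{bud}), for $F_t$-measurable $z$ and $\theta$ as in (\ref{bud}),
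\begin{equation}\label{tg}
E\Big(U\Big(z+\int_t^T\theta\,dS+H\Big)\Big|F_t\Big)\le E\big(U(X^{t,x}_T+H)\big|F_t\big)+\rho^{t,x}_t(z-x).
\end{equation}
Hence $V(t,x)=E(U(X^{t,x}_T+H)|F_t)$, and $\rho^{t,x}_t$ is a supergradient of $V(t,\cdot)$ at $x$.

\smallskip
{\it Step 2. Order and convexity.} Let $(X^i,\rho^i)$ be the optimal pairs from $(s,x_i)$, where $x_1<x_2<x_3$. By (\ref{sup}), $(\rho^1-\rho^2)(X^2-X^1)$ is a supermartingale, and its terminal value is nonnegative. If $X^1$ and $X^2$ meet, it therefore vanishes from that time on. On this event $X^1_T=X^2_T$ and $\rho^1_T=\rho^2_T$, so the martingale properties make the two pairs coincide after the meeting. Thus $X^1\le X^2\le X^3$. Comparing terminal values, we also get $\rho^1\ge\rho^2\ge\rho^3$.

Consider
$$\Delta=(\rho^1-\rho^2)(X^3-X^2)-(\rho^2-\rho^3)(X^2-X^1).$$
Both products are nonnegative local martingales with integrable initial values. The second is dominated by $\rho^2(X^2-X^1)$, which is a nonnegative submartingale by (\ref{sup}) and so is of class (D). The second product is therefore a martingale, and $\Delta$ is a supermartingale. Convexity of $U'$ gives $\Delta_T\ge0$, whence $\Delta_s\ge0$.

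This says that $x\mapsto\rho^{s,x}_s$ is a.s.\ convex on the rationals. It has a continuous convex extension to $R$. By Step 1, $V(s,\cdot)$ has a concave $C^1$ version with this extension as its derivative.

\smallskip
{\it Step 3. The version of $V'$.} The process $V(\cdot,x)$ is a supermartingale, because strategies which start later are admissible. It is bounded below by $U(x-\|H\|_\infty)$. For $t>s$, inequality (\ref{tg}) with $z=X^{s,x}_t$ gives
$$E\big(U(X^{s,x}_T+H)\big|F_t\big)\le V(t,x)+V'(t,x)(X^{s,x}_t-x).$$
Here $0\le V'(t,x)\le V(t,x)-V(t,x-1)$, which is bounded in $L^1$. Letting $t\downarrow s$ we get $V(s,x)\le V(s+,x)$, so $V(\cdot,x)$ has an RCLL version.

Choose such versions for all rational $x$. Suppose that concave functions with convex derivatives converge to finite limits on the rationals. Then the limit extends to a function of the same kind, and the derivatives converge locally uniformly. We thus obtain a version $G$ of $V'$ which is RCLL in $t$, locally uniformly in $x$, and is convex and nonincreasing in $x$.

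By (\ref{mon}), $(\rho^{s,x}_t-G(t,z))(X^{s,x}_t-z)\le0$ for all rational $z$. Continuity in $z$ and right-continuity in $t$ give
\begin{equation}\label{id}
G(t,X^{s,x}_t)=\rho^{s,x}_t,\qquad s\le t\le T .
\end{equation}
Hence $X^{s,x}$ is a characteristic of $G$.

\smallskip
{\it Step 4. $G$ belongs to $\mathcal D$.} For all $y>0$ we have $V(0,x)\le E\wt U(yD_T)+y(x+\|H\|_\infty)$. So $\rho^{0,n}_0=V'(0,n)\to0$ as $n\to\infty$. By Doob's inequality and monotonicity in $n$, $\sup_t\rho^{0,n}_t\to0$ a.s., and thus $X^{0,n}_T\uparrow\infty$. The nonnegative $Q^0$-supermartingale $X^{0,n}-X^{0,0}$ dominates $E_{Q^0}((X^{0,n}_T-X^{0,0}_T)\wedge j\,|F_t)$ for every $j$. Doob's inequality then gives $\inf_tX^{0,n}_t\to\infty$ a.s.

Fix $R$ and argue pathwise. Choose $n$ with $\inf_tX^{0,n}_t\ge R$. By (\ref{id}),
$$G(t,R)\ge c:=\inf_t\rho^{0,n}_t>0\quad\text{for all }t.$$
Choose $n'$ with $\sup_t\rho^{0,n'}_t\le c/2$, and $R'>R\vee\sup_tX^{0,n'}_t$. Then $G(t,R')\le c/2$ for all $t$. By convexity, for $|x|\le R$,
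$$\frac{c}{2(R'-R)}\le m(t,x)\le\sup_tG(t,-R-1)<\infty .$$
Since $m(t,\cdot)$ is monotone, its variation is bounded as well. So $G\in\mathcal D$, and a) follows from Theorem 1.

\smallskip
b) By (\ref{id}), $V'$ has the stated property. If a solution $G$ has it, then $(X,G(\cdot,X))$ is an optimal pair, by Theorem 1a). Uniqueness of optimal pairs gives $G(s,x)=\rho^{s,x}_s=V'(s,x)$. \qed

\medskip
{\bf Corollary.} {\it Let the conditions of Theorem 2 hold and let $U\in C^3$, so that $U'''\ge0$. Then $u(t,x)=-\wt U'(V'(t,x))-x$ is a decoupling field of (\ref{fb})--(\ref{fbx}), and $u(\cdot,x)$ is a continuous semimartingale for every $x$. The corresponding solutions of the FBSDE are given by (\ref{sde}) and (\ref{yzn}) with $G=V'$.}

\medskip
Indeed, $U''<0$ because $U'$ is convex and strictly decreasing. So Theorem 1d) applies, and $\wt U'$ is of class $C^2$.

\medskip
{\bf Remark 2.} The measure in (\ref{drift}) cannot be avoided in Theorem 2. Let $S=W$ be a Brownian motion and $T\ge1$. Let $\sigma$ be the minimum of $1$ and the exit time of $W$ from $(-1,1)$, and let $H=-W_\sigma$. Then $V'(t,x)=U'(x-W_{t\wedge\sigma})$. If $U'$ has a corner at zero, then $B(\cdot,0)$ contains the local time of $W$.

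\medskip
{\bf Remark 3.} Smoothness of $U$ and bounds on risk aversion cannot replace prudence. For $0<\ve<1$ define $U$ by
$$(U')^{-1}(y)=-\log y+\ve\int_0^y\frac{\sin z}{z}\,dz .$$
This utility is real analytic and $-U'/U''=1-\ve\sin U'$ lies in $[1-\ve,1+\ve]$. In particular (\ref{ae}) holds.

Let $F$ be generated by a Brownian motion $W$ and let $T=2$. Let $\xi$ be a function of $W_2-W_1$ taking the value $z_j=\frac47\,4^j$ with probability $\frac78\,8^{-j}$, $j\ge0$. Then $E\xi=1$. Write $E(\xi|F_t)$ as the stochastic exponential of $-\int\lambda\,dW$, and put $S=W+\int\lambda\,dt$. This market is complete, $\lambda=0$ on $[0,1]$, and (\ref{mm}) holds because $E\xi\log\xi<\infty$. Take $H=-W_\sigma$ as in Remark 2. For $t\le1$ the budget equation gives
$$V'(t,x)=f(x-W_{t\wedge\sigma}),\qquad f^{-1}(y)=\sum_{j\ge0}2^{-j-1}(U')^{-1}(z_jy).$$
We have $-y(f^{-1})'(y)=1-\ve\sum_j2^{-j-1}\sin(z_jy)$. This is a Weierstrass function, and it has no finite derivative at any point \cite{Ha}. So $f'$ has infinite variation on every interval.

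It follows that $V'(\cdot,x)$ is a semimartingale for no $x$, and the same is true of $u(\cdot,x)$. This is a local form of a known criterion \cite{CJPS}, and we include the argument. Put $g(z)=f(x-z)$ and suppose that $g(W_{t\wedge\sigma})$ is a semimartingale. Choose a stopping time $0<\sigma'\le\sigma$ up to which the variation of its drift is bounded. Continue $W$ beyond $T$, and let $\sigma_0=0,\sigma_1,\dots$ be the successive times at which $W$ has moved by $h<1$. Then
$$E\sum_{\sigma_j<\sigma'}\big|g(W_{\sigma_j}+h)-2g(W_{\sigma_j})+g(W_{\sigma_j}-h)\big|\le C$$
uniformly in $h$. Indeed, each second difference is twice the conditional mean of the next increment of $g(W)$, and only the last increment extends beyond $\sigma'$. The expected number of terms with $W_{\sigma_j}=ih$ is at least $E\ell^{ih}_{\sigma'}(W)/h$. Moreover $E\ell^z_{\sigma'}(W)=E|W_{\sigma'}-z|-|z|$ is bounded away from zero for small $|z|$. So the difference quotients of $g$ on the grids have uniformly bounded variation near zero. Then $g'$ has finite variation near zero, which is a contradiction.

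\end{document}
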